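# Factorial lower bounds for semidefinite descriptions of primitive two-class association schemes and of the Lee scheme

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

De Klerk, de Oliveira Filho, and Pasechnik [12] observed that several combinatorial problems are linear optimization problems over one kind of polytope, the convex hull of an association scheme. They gave a semidefinite programming relaxation of polynomial size for this polytope. Gutekunst and Williamson [10] later showed that the relaxation has unbounded integrality gap for the metric travelling salesman problem. We ask how large a semidefinite program must be in order to describe the polytope exactly, or to approximate it within a constant factor.

All our schemes are symmetric. So an *association scheme* with $d$ classes is a set $\mathcal A=\{A_0,\dots,A_d\}$ of nonzero symmetric $n\times n$ 0–1 matrices such that $A_0=I$, the sum of the $A_i$ is the all-ones matrix $J$, and their span is closed under multiplication. This span is the *Bose–Mesner algebra*, and the row sums of the $A_i$ are the *valencies*. The convex hull of the scheme is

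$$\operatorname{conv}(\mathcal A)=\operatorname{conv}\{(P^{\top}A_0P,\dots,P^{\top}A_dP): P\text{ is a permutation matrix}\}.$$

Listing its vertices gives a linear program with at most $n!$ inequalities. Sometimes dynamic programming does much better. For instance, the schemes of complete multipartite graphs, used in [12] for maximum bisection and maximum $p$-section, need at most $3^n$ inequalities.

Every other scheme with two classes is *primitive*: it consists of a strongly regular graph and its complement, both connected. We show that for all of these, listing the vertices is optimal up to a polynomial.

1. There is an absolute constant $c>0$ such that, for **every** primitive two-class scheme, every exact semidefinite description of its convex hull has size at least $(n!)^c$ (Theorem 9). Auxiliary variables are allowed, and no symmetry is assumed.
2. A bound of the same form holds, for large $n$, for schemes whose valencies are at most $n^{1-\gamma}$ with $\gamma>0$ fixed, and for Hamming schemes over a fixed alphabet. For these schemes it holds even for approximations within any fixed dilation about the barycentre, with $c$ depending on the fixed parameters (Theorem 5).

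The second item covers the Lee scheme, that is, the scheme of the $n$-cycle, which is used in [12] for the travelling salesman problem. The travelling salesman polytope is a projection of its convex hull, and the recursion of Held and Karp [11] describes that projection with $O(n^22^n)$ inequalities. So keeping all the distance matrices of a tour raises the size needed from $2^{O(n)}$ to $2^{\Theta(n\log n)}$.

Fiorini et al. [7] proved the first superpolynomial bounds for general linear descriptions of the cut and travelling salesman polytopes, and Lee, Raghavendra, and Steurer [15] did so for semidefinite descriptions. Aurora and Tiwary [3] proved bounds $2^{\Omega(n)}$ for certain linear relaxations of the quadratic assignment polytope. Kothari and Lin [13] recently obtained nearly exponential semidefinite bounds for constraint satisfaction problems. Semidefinite bounds $2^{\Omega(n)}$ are now known for perfect matchings [19], which form an imprimitive two-class scheme, and for the travelling salesman problem (Pelleriti and Pokutta [20]).

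These bounds are at most simply exponential in the number of vertices. The closest superexponential result is the $2^{\Omega(n\log n)}$ running-time bound of Cygan et al. [6] for subgraph isomorphism. It assumes the exponential time hypothesis, and both graphs are part of the input. Our bounds are unconditional and concern one prescribed scheme at a time.

Our starting point is a rank bound from the preprint [20], stated below as Theorem 1. In Section 1.3 we turn it into a geometric criterion, and in Section 1.4 we verify the criterion using eigenvalues. Among strongly regular graphs, this leaves the block graphs of designs with small blocks, such as the triangular and the square lattice graphs. For those we construct suitable faces in Section 1.5.

## 1.2 Preliminaries and notation

We write $\langle B,C\rangle$ for the trace inner product, $B\circ C$ for the entrywise product, and $\|B\|$ for the spectral norm. For a permutation $\pi$ we put $B^\pi_{uv}=B_{\pi(u)\pi(v)}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the incidence vector of $S$. If a graph $H$ has adjacency matrix $A$, then $P(H)$ is the convex hull of the matrices $A^\pi$.

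For a convex set $Q$, let $\operatorname{xc}(Q)$ be the least $r$ such that $Q$ is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. This is what we mean by the size of a smallest semidefinite description. A linear program with $r$ inequalities counts as a description of size $r$. Taking affine images, or faces of polytopes, does not increase $\operatorname{xc}$.

Let $P$ be a polytope whose vertices have barycentre $b$. A convex set $Q$ is an *$R$-relaxation* of $P$ if

$$P\subseteq Q\subseteq b+R(P-b).$$

Optimizing over $Q$ then estimates the gain of the optimum over a random vertex within a factor $R$.

The *positive semidefinite rank* of a matrix $M$ is the least order of positive semidefinite matrices $U_x,V_y$ with $M_{xy}=\langle U_x,V_y\rangle$. If affine functions $f_x$ are nonnegative on $Q$ and points $q_y$ lie in $Q$, then

$$\operatorname{rank}_{\rm psd}\big(f_x(q_y)\big)_{x,y}\le \operatorname{xc}(Q)+1;\tag{1.1}$$

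see Gouveia, Parrilo, and Thomas [9] or [20, Theorem 2.4].

The *width* of a bounded set $Q$ is $\operatorname{wd}(Q)=\mathbb E\sup_{q\in Q}|\langle g,q\rangle|$, where $g$ is a standard Gaussian vector. We use two standard facts [4]. If $Q$ lies in the ball of radius $R$ about the origin, then for $a\ge0$

$$\Pr\Big[\sup_{q\in Q}|\langle g,q\rangle|>\operatorname{wd}(Q)+a\Big]\le\exp(-a^2/(2R^2)).\tag{1.2}$$

If moreover $Q$ is the convex hull of $K$ points, then

$$\operatorname{wd}(Q)\le R\sqrt{2\ln(2K)}.\tag{1.3}$$

Finally, a random string in $\{-1,1\}^D$ is *$t$-wise uniform* if any $t$ of its coordinates are uniformly distributed. The following is Main Theorem 1 of [20], specialized to polynomials of degree one and noise parameter $\rho^2=1/2$.

**Theorem 1 (Pelleriti and Pokutta [20]).** *There are absolute constants $\kappa,c_0\in(0,1]$ with the following property. Let $t\ge2$ be even, let $x$ and $y$ be uniform on finite sets, and let the strings $\phi(x),\psi(y)\in\{-1,1\}^D$ each be $t$-wise uniform. Let $F_y\colon\mathbb R^D\to\mathbb R$ be affine functions with $M_{xy}=F_y(\phi(x))\in[0,1]$. If $\mathbb E_yF_y(\psi(y)/2)\le-\delta<0$, then*

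$$(\operatorname{rank}_{\rm psd}M)^2\ge c_0\,\delta\exp(\kappa t).$$

The maps $\phi$ and $\psi$ need not be injective. By repeating columns, we may therefore give $y$ any distribution with rational probabilities.

## 1.3 Convex sets with many nearly orthogonal points

All our lower bounds come from the following criterion.

**Theorem 2.** *For every $R\ge1$ there is $\tau_0(R)>0$ such that the following holds when $0<\tau\le\tau_0(R)$ and $L$ is large in terms of $R$ and $\tau$. Let $Q$ be a convex subset of the ball of radius $R$ about the origin, with $\operatorname{wd}(Q)\le R\sqrt L$. Let $x$ be a random point of $Q$ that takes finitely many values, all of norm at least $1$, with rational probabilities. If an independent copy $x'$ satisfies*

$$\Pr\big[|\langle x,x'\rangle|>\tau\big]\le\exp(-\tau^{2/3}L),\tag{1.4}$$

*then $\operatorname{xc}(Q)\ge\exp(\tau L)$.*

Random hyperplanes will turn $x$ into a string whose Fourier coefficients are controlled by (1.4), as in the low-degree method (see Kunisky, Wein, and Bandeira [14]). This string need not be $t$-wise uniform, so we first show how to complete it to one that is. Duality and hypercontractivity are used for a similar purpose by O'Donnell and Zhao [18].

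**Theorem 3.** *Let $\mu$ be a probability distribution on $\{-1,1\}^D$, let $0<\varepsilon\le1$, and put*

$$\hat\mu(S)=\mathbb E_{z\sim\mu}\prod_{j\in S}z_j,\qquad W=\sum_{|S|\le t}\varepsilon^{-|S|}\hat\mu(S)^2.$$

*If $0<\omega\le\exp(-2\varepsilon t)W^{-1/2}$, then some $t$-wise uniform distribution $\nu$ satisfies $\nu\ge\omega\mu$. If $\mu$ and $\omega$ are rational, then $\nu$ can be taken rational.*

*Proof.* The conditions on $\nu$ form a linear system, which gives the last claim. By Farkas' lemma, the system is feasible if $\omega\,\mathbb E_\mu p\le\|p\|_1$ for every polynomial $p$ of degree at most $t$ that is nonnegative on the cube. Norms here refer to the uniform distribution.

The Cauchy–Schwarz inequality and the $(1+\varepsilon,2)$-hypercontractive inequality [17, Chapter 9] give

$$\mathbb E_\mu p\le W^{1/2}\Big(\sum_S\varepsilon^{|S|}\hat p(S)^2\Big)^{1/2}\le W^{1/2}\|p\|_{1+\varepsilon}.$$

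By Hölder's inequality, $\|p\|_{1+\varepsilon}\le\|p\|_1^{1-\theta}\|p\|_2^\theta$ with $\theta=2\varepsilon/(1+\varepsilon)$. Also $\|p\|_2\le\exp(t)\|p\|_1$ by [17, Theorem 9.22]. Hence $\|p\|_{1+\varepsilon}\le\exp(2\varepsilon t)\|p\|_1$, which suffices. $\square$

*Proof of Theorem 2.* Put $\varepsilon=\kappa/10$ and $D=\lceil400R^2L\rceil$. Choose an even integer $t$ with $\tau D/\varepsilon^2\le t\le2\tau D/\varepsilon^2$. If $\tau_0(R)$ is small enough, then $t\le D$ and

$$\varepsilon^{-t}\sum_{i\le t}\binom Di\le\Big(\frac{3D}{\varepsilon t}\Big)^t\le\tau^{-t}\le\exp(\tau^{2/3}L)\le\exp(L/4).\tag{1.5}$$

We first choose the row strings. Let $j$ be minimal with $2^j\ge\sum_{i\le t}\binom Di$. By a union bound, there are $a_1,\dots,a_D\in\mathbb F_2^j$ such that no nonempty family of at most $t$ of them sums to zero. The strings $((-1)^{a_i\cdot u})_{i=1}^D$, for $u\in\mathbb F_2^j$, form a $t$-wise uniform family $\Phi$ of size at most $2\exp(L/4)$.

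Let $g_1,\dots,g_D$ be independent standard Gaussian vectors. Put

$$g_z=\frac1D\sum_{i=1}^Dz_ig_i,\qquad\psi(x)=(\operatorname{sign}\langle g_i,x\rangle)_{i=1}^D.$$

Let $\mu$ be the distribution of $\psi(x)$ for fixed $g_1,\dots,g_D$, and define $W$ as in Theorem 3. We claim that with positive probability the following all hold:

1. $|\langle g_z,q\rangle|\le1/10$ for all $z\in\Phi$ and $q\in Q$;
2. $\mathbb E_x\langle g_{\psi(x)},x\rangle\ge3/5$;
3. $W\le4\exp(\varepsilon t)$.

For fixed $z\in\Phi$, the vector $\sqrt D\,g_z$ is standard Gaussian, and $\operatorname{wd}(Q)\le\sqrt D/20$. By (1.2), the first property fails with probability at most $|\Phi|\exp(-L/2)=o(1)$.

The expression in the second property is the average of the $D$ independent variables $\mathbb E_x|\langle g_i,x\rangle|$. Each has mean at least $\sqrt{2/\pi}>3/5$ and variance at most $R^2$. So this property also fails with probability $o(1)$.

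For the third property, recall that the signs of $\langle g_i,x\rangle$ and $\langle g_i,x'\rangle$ have correlation

$$\frac2\pi\arcsin\frac{\langle x,x'\rangle}{\|x\|\|x'\|},$$

whose absolute value is at most $\min\{1,|\langle x,x'\rangle|\}$. Hence $\mathbb E\,\hat\mu(S)^2\le\tau^{|S|}+\exp(-\tau^{2/3}L)$ by (1.4). Using (1.5) we get

$$\mathbb EW\le(1+\tau/\varepsilon)^D+1\le2\exp(\varepsilon t).$$

So the third property holds with probability at least $1/2$, and the claim follows.

Fix such $g_1,\dots,g_D$ and a rational $\omega$ between $\frac14\exp(-3\varepsilon t)$ and $\frac12\exp(-3\varepsilon t)$. Take a rational $\nu$ from Theorem 3, and define a random column $y$ as follows. With probability $\omega$, draw $x$, and give the column the string $\psi(x)$ and the function

$$F_y(z)=\tfrac1{10}-\langle g_z,x\rangle.$$

Otherwise draw its string from $(\nu-\omega\mu)/(1-\omega)$ and put $F_y=0$.

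The column string has distribution $\nu$. By the first property, the matrix $M=(F_y(z))_{z\in\Phi,\,y}$ has entries in $[0,1]$, and (1.1) bounds its positive semidefinite rank by $\operatorname{xc}(Q)+1$. By the second property, Theorem 1 applies with $\delta=\omega(3/10-1/10)$. Therefore

$$(\operatorname{xc}(Q)+1)^2\ge\frac{c_0}{20}\exp(7\varepsilon t)\ge\frac{c_0}{20}\exp(7\tau L),$$

which gives the result for large $L$. $\square$

## 1.4 Lower bounds from the Bose–Mesner algebra

To apply Theorem 2 to a scheme, it is enough to find one suitable matrix in its algebra.

**Theorem 4.** *For all $R\ge1$ and $\gamma>0$ there is $\tau>0$ such that the following holds for large $n$. Suppose the Bose–Mesner algebra of $\mathcal A$ contains a real matrix $B$ with zero diagonal, zero row sums, and rows of norm $1$, such that*

$$\|B\|^2\le n^{1-\gamma}\qquad\text{and}\qquad B\circ B\preceq\frac1nJ+\frac\tau8I.\tag{1.6}$$

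*Then every $R$-relaxation $Q$ of $\operatorname{conv}(\mathcal A)$ has $\operatorname{xc}(Q)\ge(n!)^\tau$.*

*Proof.* Choose $\tau\le\tau_0(2R)$ with $\tau^{2/3}<\gamma\sqrt\tau/6$, and put $L=n\ln n$. Write $B=\sum_ib_iA_i$, and let $Q'$ be the image of $Q$ under the map $(X_0,\dots,X_d)\mapsto n^{-1/2}\sum_ib_iX_i$.

The matrices $B^\pi/\sqrt n$ are unit vectors for the trace inner product, and their average is zero. So $Q'$ contains them and lies in $R$ times their convex hull. By (1.3), $\operatorname{wd}(Q')\le2R\sqrt L$. We apply Theorem 2 with $x=B^\pi/\sqrt n$ for a uniform permutation $\pi$. It remains to prove that

$$\Pr\big[|\langle B,B^\pi\rangle|>\tau n\big]\le\exp(-\tau^{2/3}L).\tag{1.7}$$

Suppose $|\langle B,B^\pi\rangle|>\tau n$, and write $c(U,V)=\sum_{u\in U,v\in V}B_{uv}B^\pi_{uv}$. Averaging over all subsets gives a set $S$, with complement $\bar S$, such that $|c(S,\bar S)|>\tau n/4$. Put

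$$U_1=\{u\in S:|c(\{u\},\bar S)|\ge\tau/16\},\qquad U_2=\{u\in\bar S:|c(\{u\},U_1)|\ge\tau/16\}.$$

Then $|c(U_1,U_2)|>\tau n/8$. On the other hand, $2|B_{uv}B^\pi_{uv}|\le B_{uv}^2+(B^\pi_{uv})^2$, and $U_1$ and $U_2$ are disjoint. Evaluating the second inequality of (1.6) at the incidence vectors of $U_1\cup U_2$ and of its image under $\pi$ gives

$$2|c(U_1,U_2)|\le|U_1\cup U_2|^2/n+\tau n/8.$$

So one of $U_1$ and $U_2$ has at least $\sqrt\tau\,n/6$ elements. In either case there are disjoint sets $U$ and $V$ with

$$|U|\ge\sqrt\tau\,n/6\qquad\text{and}\qquad|c(\{u\},V)|\ge\tau/16\ \text{ for all }u\in U.\tag{1.8}$$

Now fix $U$ and $V$, in one of at most $3^n$ ways, and fix the values of $\pi$ outside $U$, in one of at most $n^{n-|U|}$ ways. For $u\in U$, let $y^u$ be the vector with entry $B_{uv}$ at $\pi(v)$ for $v\in V$, and zeros elsewhere. This vector is already determined and has norm at most $1$. Condition (1.8) says that $|(By^u)_{\pi(u)}|\ge\tau/16$, which leaves at most $256\|B\|^2/\tau^2$ values for $\pi(u)$.

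Since $n!\ge(n/3)^n$, the probability in (1.7) is at most

$$9^n\big(256\,n^{-\gamma}/\tau^2\big)^{\sqrt\tau\,n/6}$$

for large $n$. By the choice of $\tau$, this proves (1.7). $\square$

### 1.4.1 The Lee scheme and the Hamming schemes

The Lee scheme has valencies at most $2$, so the next theorem applies to it. The classes of a *Hamming scheme* are given by the Hamming distance between words of a given length over an alphabet.

**Theorem 5.** *Fix $R\ge1$, $\gamma>0$, and an integer $q\ge2$. There is $c>0$ such that the following holds for large $n$. If all valencies of $\mathcal A$ are at most $n^{1-\gamma}$, or if $\mathcal A$ is a Hamming scheme over $q$ letters, then every $R$-relaxation $Q$ of $\operatorname{conv}(\mathcal A)$ has $\operatorname{xc}(Q)\ge(n!)^c$.*

*Proof.* We first find a matrix $S$ in the algebra with entries $\pm1$ and $\|S\|\le n^{1-\gamma'}$, for a fixed $\gamma'\in(0,1/2]$.

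If the valencies are small, take $S=\sum_i\xi_iA_i$ with independent uniform signs $\xi_i$. A closed walk of length four contributes to $\mathbb E\operatorname{trace}S^4$ only if its first step lies in the same class as one of the other three. So $\mathbb E\operatorname{trace}S^4\le3n^{4-\gamma}$, and some choice of signs works.

Consider next words of length $d$. If $q\ge3$, take $S=(2I_q-J_q)^{\otimes d}$, which has norm $\max\{2,q-2\}^d$. If $q=2$, take the real part of $(1-\mathrm i)\left(\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\right)^{\otimes d}$, which has norm at most $\sqrt{2n}$.

Let $S'$ be $S$ with its diagonal replaced by zero, and let its row sums be $p(n-1)$. Then $p=O(n^{-\gamma'})$. The matrix

$$B=\frac{S'-p(J-I)}{\sqrt{(n-1)(1-p^2)}}$$

has zero diagonal, zero row sums, and unit rows, and $\|B\|^2=O(n^{1-2\gamma'})$. Every off-diagonal entry of $B\circ B$ is $(1+o(1))/n$, so $\|B\circ B-J/n\|=o(1)$. Theorem 4 applies. $\square$

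### 1.4.2 Strongly regular graphs

Let $H$ be a primitive strongly regular graph of degree $k$, with restricted eigenvalues $r>s$ of multiplicities $f$ and $g$. We use the following facts (see Brouwer and Haemers [5, Chapter 9]). We have $r>0$, $s<-1$, and $r|s|<k$. The eigenvalue $s$ is an integer unless $s=-(1+\sqrt n)/2$. The absolute bound gives $n\le f(f+3)/2$ and $n\le g(g+3)/2$, so $f,g\ge\sqrt n$ when $n\ge6$.

The convex hull of the scheme of $H$ is affinely isomorphic to $P(H)$.

**Theorem 6.** *For every $R\ge1$ there are $m_0$ and $c>0$ with the following property. If $H$ is a primitive strongly regular graph with $k\le(n-1)/2$ and $s\le-m_0$, then every $R$-relaxation $Q$ of $P(H)$ has $\operatorname{xc}(Q)\ge(n!)^c$.*

*Proof.* Let $A$ be the adjacency matrix of $H$, let $p=k/(n-1)\le1/2$, and put

$$B=\frac{A-p(J-I)}{\sqrt{k(1-p)}},\qquad\text{so that}\qquad B\circ B=\frac{(1-2p)A+p^2(J-I)}{k(1-p)}.$$

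Then $B$ has zero diagonal, zero row sums, and unit rows. Its nonzero eigenvalues have multiplicity at least $\sqrt n$, and $\operatorname{trace}B^2=n$. Hence $\|B\|^2\le\sqrt n$.

The matrix $B\circ B$ has eigenvalue $1$ on $\mathbf 1$, and its other eigenvalues are at most $r/k<1/m_0$. Since also $n>m_0$, Theorem 4 applies with $\gamma=1/2$ once $m_0$ is large. $\square$

## 1.5 Block graphs of designs

Fix an integer $m\ge2$. In this section a *design* has $v$ points and $n$ blocks of size $m$, and is of one of two kinds. In a *Steiner system*, any two points lie in exactly one block. In a *transversal design*, the points form $m$ groups of equal size, each block has one point in each group, and any two points from different groups lie in exactly one block. In both cases $\sqrt n\le v\le m\sqrt n$, and every point lies in $mn/v$ blocks. The *block graph* joins two distinct blocks when they meet.

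**Theorem 7.** *For every $m\ge2$ there is $c>0$ such that, for large $n$, the block graph $H$ of every design with $n$ blocks of size $m$ satisfies $\operatorname{xc}(P(H))\ge(n!)^c$.*

The proof takes the rest of this section. Throughout, $n$ is large in terms of all the constants chosen.

We call the row indices of a vertex $X=A^\pi$ of $P(H)$ *positions*, and say that position $u$ *holds* the block $\pi(u)$. Prescribing entries of $X$ to be $0$ or $1$ defines a face. We use three observations.

**(A)** *A block that avoids a point $p$ meets at most $m$ blocks through $p$.* Indeed, it meets them in distinct points.

**(B)** *A family of at least $m^2+2$ pairwise intersecting blocks has a common point.* Indeed, some point of the first block lies in at least $m+1$ of the others. By (A), it lies in all of them.

**(C)** *Let $T$ be a set of blocks, regarded also as positions, and suppose that $A^\pi$ agrees with $A$ on $T\times T$. If $p$ lies in at least $m^2+2$ blocks of $T$, then their images under $\pi$ have a common point $\sigma(p)$. The map $\sigma$ is injective.* The first claim is (B). For the second, (A) gives two disjoint blocks of $T$ through any two such points, and their images are disjoint as well.

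### 1.5.1 Faces modelled on an expander

Put $R=5\sqrt m$. Choose $\tau\le\tau_0(R)$ so small that $\varepsilon=\tau/(10m)$ satisfies $\tau^{2/3}<\sqrt\varepsilon/20$.

There is a constant $\Delta\ge m^2+2$ such that, for all large $N$, some simple $\Delta$-regular bipartite graph $G$ with $N$ nodes on each side has second largest eigenvalue at most $\varepsilon\Delta$. One may take the bipartite double of a random regular graph (Friedman [8]). Let $E$ be the edge set of $G$. We take $N=\lfloor\beta n\rfloor$, where the constant $\beta>0$ will be chosen small in terms of $m$ and $\Delta$.

Let $Z$ be a finite set, and for $e\in E$ let $\ell_e$ be a linear map from $n\times n$ matrices to $\mathbb R^Z$. A *pattern* is a family $(S_e)_{e\in E}$ of subsets of $Z$, each of size at most $m$. A matrix $X$ *displays* the pattern if

$$\|\ell_e(X)-\mathbf 1_{S_e}\|\le n^{-1/20}\qquad\text{for all }e\in E.$$

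**Theorem 8.** *Let $\mathcal F$ be a face of $P(H)$. Give the nodes $i$ of $G$ independent states $\omega_i$, each uniform on a finite set. Let $S(\omega)$ be a pattern in which $S_e$ depends only on the states of the ends of $e$. Suppose that:*

1. *there is a set of at most $n^{3N}$ patterns such that each vertex of $\mathcal F$ displays one of them;*
2. *with probability at least $\exp(-N)$, all sets $S_e(\omega)$ are nonempty and some vertex of $\mathcal F$ displays $S(\omega)$;*
3. *$\Pr[z\in S_e(\omega)\mid\omega_i]\le n^{-1/20}$ for all $z\in Z$, all $e\in E$, and either end $i$ of $e$.*

*Then $\operatorname{xc}(P(H))\ge n^{\tau N}$, provided $n$ is large in terms of $m$, $\Delta$, and $\beta$.*

*Proof.* Put $L=N\ln n$, and let $Q$ be the image of $\mathcal F$ under $X\mapsto2|E|^{-1/2}(\ell_e(X))_{e\in E}$. The image of a vertex is the sum of two vectors. The first is one of at most $n^{3N}$ vectors of norm at most $2\sqrt m$. The second is one of at most $n!$ vectors of norm at most $2n^{-1/20}$. So $Q$ lies in the ball of radius $R$, and (1.3) gives

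$$\operatorname{wd}(Q)\le(2\sqrt{6m}+o(1))\sqrt L\le R\sqrt L.$$

Condition $\omega$ on the event in the second hypothesis, and let $x$ be the image of a vertex, chosen as a function of $\omega$, that displays $S(\omega)$. Then $\|x\|\ge1$. We verify (1.4).

Say that $e$ *agrees* if $S_e(\omega)$ meets $S_e(\omega')$. We have

$$\langle x,x'\rangle=\frac4{|E|}\sum_{e\in E}|S_e(\omega)\cap S_e(\omega')|+o(1).$$

So if $|\langle x,x'\rangle|>\tau$, then at least $\tau|E|/(5m)=2\varepsilon\Delta N$ edges agree. Let $U$ be the set of their ends. The eigenvalue bound for $G$, applied to $\mathbf 1_U$, gives

$$4\varepsilon\Delta N\le\frac{\Delta|U|^2}{2N}+2\varepsilon\Delta N.$$

Hence $|U|\ge2\sqrt\varepsilon N$, and one side of $G$ has at least $\sqrt\varepsilon N$ nodes on agreeing edges.

We bound the probability of this for unconditioned $\omega$ and $\omega'$. There are at most $2(\Delta+1)^N$ ways to choose a side, a set of its nodes, and one edge at each of those nodes. Given $\omega'$ and the states $\omega_i$ on the other side, the chosen edges agree independently, each with probability at most $mn^{-1/20}$. Conditioning on the two events costs a factor of at most $\exp(2N)$. Therefore

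$$\Pr\big[|\langle x,x'\rangle|>\tau\big]\le2\exp(2N)(\Delta+1)^N\big(mn^{-1/20}\big)^{\sqrt\varepsilon N}\le\exp(-\tau^{2/3}L),$$

and Theorem 2 applies. $\square$

To check the second hypothesis we use the following form of the Lovász local lemma.

**(D)** *Suppose that each of some bad events depends on at most four states, and that the bad events involving any given node have total probability at most $1/16$. Then with probability at least $\exp(-N)$ none of them occurs.*

To see this, give each event a weight equal to twice its probability. The neighbours of an event have total weight at most $1/2$, so the general local lemma [2, Lemma 5.1.1] applies. It gives the lower bound $\prod(1-2p)\ge\exp(-4\sum p)\ge\exp(-N)$, where $p$ runs over the probabilities of the bad events.

### 1.5.2 Blocks of size at least three

Let $m\ge3$. Each node of $G$ will choose a point, and each edge will hold the block through the points of its two ends. The pattern will record other points of that block.

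Put $\alpha=1/(64\Delta)$ and $w=\lfloor\alpha v\rfloor$. Choose disjoint sets $Z_1,Z_2$ of $w$ points each, and let $Z$ be the set of remaining points. We require that every pair in $Z_1\times Z_2$ lies in a block, and that this block misses $Z$ for at most a fraction $2\alpha$ of the pairs.

In a transversal design, take subsets of two groups. In a Steiner system, choose $Z_1$ and $Z_2$ at random. Given a pair in $Z_1\times Z_2$, a fixed third point of its block lies in $Z_1\cup Z_2$ with probability $(2w-2)/(v-2)\le2\alpha$. So some choice works.

Put $h=\lceil n^{1/3}\rceil\le n/v$. By Hall's theorem there are disjoint sets $T_z$, for $z\in Z$, each consisting of $h$ blocks through $z$. Their union $T$ has size $O(n^{5/6})$. For small $\beta$ we can identify $E$ with a set of positions outside $T$. Call two edges of $G$ *linked* if they are disjoint and some edge of $G$ meets both. Let $\mathcal F$ be the face on which

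- $X$ agrees with $A$ on $T\times T$;
- $X_{ef}=1$ when the distinct edges $e$ and $f$ share a node;
- $X_{ef}=0$ when $e$ and $f$ are linked.

Define $\ell_e(X)_z=h^{-1}\sum_{u\in T_z}X_{eu}$.

We first count patterns. Let $X=A^\pi$ be a vertex of $\mathcal F$, take $\sigma$ from (C), and put

$$S_e=\{z\in Z:\sigma(z)\in\pi(e)\}.$$

As $\sigma$ is injective, $|S_e|\le m$. The entry $\ell_e(X)_z$ is $1$ for $z\in S_e$, and by (A) it is at most $m/h$ otherwise. Since $m\sqrt v/h=O(n^{-1/12})$, the matrix $X$ displays this pattern.

By (B), the blocks held by the edges at a node $i$ have a common point $\lambda_i$. If $e=ij$, then another edge at $i$ and another edge at $j$ are linked, so $\lambda_i\ne\lambda_j$. Thus $\pi(e)$ is the unique block through $\lambda_i$ and $\lambda_j$. The pattern is determined by $\sigma$ and $\lambda$, so there are at most $v^{v+2N}\le n^{3N}$ patterns.

Now let $\omega_i$ be uniform in $Z_1$ on one side of $G$, and uniform in $Z_2$ on the other. For $e=ij$, let $b_e$ be the block through $\omega_i$ and $\omega_j$, and put $S_e(\omega)=b_e\cap Z$. Given $\omega_i$, a point $z\ne\omega_i$ lies in $b_e$ with probability at most $m/w$. This gives the third hypothesis of Theorem 8.

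It also shows that a given point lies in $b_e$ with probability at most $(m+1)/w$. Moreover, $b_e$ equals a given block with probability at most $m^2/w^2$. Consider the following bad events.

- The block $b_e$ misses $Z$ or belongs to $T$. This has probability at most $2\alpha+o(1)$.
- We have $b_e=b_f$ for two distinct edges. This has probability at most $m^2/w^2$ if they are disjoint, and at most $m/w$ otherwise.
- The blocks of two linked edges meet. This has probability at most $m(m+1)/w$.

The bad events involving a given node have total probability at most

$$2\alpha\Delta+\Delta^2Nm^2/w^2+o(1).$$

This is below $1/16$ for small $\beta$, because $2\alpha\Delta=1/32$ and $w\ge\alpha\sqrt n/2$.

If no bad event occurs, then some permutation $\pi$ fixes each element of $T$ and sends each $e$ to $b_e$. The matrix $A^\pi$ lies in $\mathcal F$ and displays $S(\omega)$, whose sets are nonempty. By (D), the second hypothesis holds. This proves Theorem 7 for $m\ge3$.

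### 1.5.3 Blocks of size two

Now the blocks are the edges of a graph $\Gamma$, which is $K_v$ or $K_{v/2,v/2}$, and there is no third point to record. Instead we let two points nearly determine another one by making most blocks between certain sets unavailable. A constant fraction of all blocks must remain available, since we need to fill $\Omega(n)$ positions. A Hamming-distance threshold meets both demands. The idea comes from the dense graphs with large induced matchings of Alon, Moitra, and Sudakov [1].

Let $q$ be maximal such that $\Gamma$ contains a complete bipartite graph with $3\cdot4^q$ points on each side. Then $16^q=\Theta(n)$. Put $\Sigma=\{0,1\}^q$. On one side choose a set $Z=\Sigma\times\Sigma$ of *rows*, and on the other a set $Y=\Sigma\times\Sigma\times\{1,2\}$ of *columns*. The block joining row $(a^1,a^2)$ to column $(b,c,s)$ is *free* if

$$\operatorname{dist}(a^s,b)\ge q/2.$$

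There are at least $16^q$ free blocks. Let $T$ consist of all other blocks of $\Gamma$. It forms a connected spanning subgraph of minimum degree at least $4^q$.

Suppose $X=A^\pi$ agrees with $A$ on $T\times T$. By (C), a permutation $\sigma$ of the points induces $\pi$ on $T$. It is an automorphism of $\Gamma$; in the bipartite case this follows from the connectedness of $T$. Replacing $\pi$ by $\sigma^{-1}\pi$ does not change $X$. So we may assume that $\pi$ fixes each element of $T$, and that all other positions hold free blocks.

For $p\in Z\cup Y$, choose a block $t_p\in T$ joining $p$ to a point outside $Z\cup Y$. For a position $u\notin T$ we then have

$$X_{ut_p}=1\iff p\in\pi(u).\tag{1.9}$$

So we can read off the row and the column held by $u$, and restricting them to given sets defines a face.

Let the state $\omega_i=(a_i,b_i,c_i)$ be uniform among the triples in $\Sigma^3$ with

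$$q/2\le\operatorname{dist}(a_i,b_i)\le q/2+q^{2/3}.$$

These are at least a third of all triples, and $a_i$ is uniform in $\Sigma$. For each edge $e=i_1i_2$, where $i_s$ lies on side $s$ of $G$, reserve two positions $(e,1)$ and $(e,2)$ outside $T$. The *intended block* of $(e,s)$ joins row $(a_{i_1},a_{i_2})$ to column $(b_{i_s},c_{i_s},s)$. It is free.

The bad events are the coincidences between intended blocks. These can occur only between positions $(e,s)$ and $(f,s)$ with the same $s$. Such an event has probability at most $3\cdot16^{-q}$ if $e$ and $f$ are disjoint, and at most $2^{-q}$ otherwise. The total at a node is at most $6\Delta^2N16^{-q}+o(1)$, which is below $1/16$ for small $\beta$. By (D), the intended blocks are distinct with probability at least $\exp(-N)$.

Let $C_i$ be the smallest subcube of $\Sigma$ containing $a_i$ and $b_i$. By averaging, we can fix all the $C_i$ so that the conditional probability of distinctness is still at least $\exp(-N)$. We use these conditioned states from now on. They remain independent and uniform on finite sets, and $a_i$ is uniform in $C_i$.

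Let $\mathcal F$ be the face on which

- $X$ agrees with $A$ on $T\times T$;
- for $e=i_1i_2$, position $(e,s)$ holds a block with row in $C_{i_1}\times C_{i_2}$ and column in $C_{i_s}\times\Sigma\times\{s\}$;
- positions $(e,1)$ and $(e,2)$ are adjacent in $X$;
- positions $(e,s)$ and $(f,s)$ are adjacent in $X$ when the distinct edges $e$ and $f$ share their end on side $s$.

Define $\ell_e(X)_z=X_{(e,1)t_z}$ and $S_e(\omega)=\{(a_{i_1},a_{i_2})\}$. When the intended blocks are distinct, they extend to a vertex of $\mathcal F$, which displays $S(\omega)$ by (1.9). This gives the second hypothesis of Theorem 8. The third holds because $|C_i|\ge2^{q/2}=\Omega(n^{1/8})$.

It remains to count patterns. At any vertex of $\mathcal F$, the blocks held by $(e,1)$ and $(e,2)$ meet but have different columns. So they have the same row $\rho_e$, and the vertex displays $(\{\rho_e\})_{e\in E}$.

Consider a node $i$ on side $s$. By (B), the blocks held by the positions $(e,s)$ with $i\in e$ have a common point $\lambda_i$. If $\lambda_i$ is a row, it determines $\rho_e$ for all these edges. Otherwise $\lambda_i=(b,c,s)$ with $b\in C_i$, and component $s$ of $\rho_e$ is a point of $C_i$ at distance at least $q/2$ from $b$. Since $C_i$ has dimension at most $q/2+q^{2/3}$, this point is within distance $q^{2/3}$ of the antipode of $b$ in $C_i$. That leaves $2^{o(q)}$ possibilities.

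So there are at most $v^{2N}(2^{o(q)})^{2\Delta N}\le n^{3N}$ patterns. Theorem 8 applies, and the proof of Theorem 7 is complete. $\square$

## 1.6 Association schemes with two classes

We can now treat all schemes with two classes.

**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds for every symmetric association scheme $\mathcal A$ with two classes on $n$ points.*

1. *If $\mathcal A$ is imprimitive, then $\operatorname{xc}(\operatorname{conv}(\mathcal A))\le3^n$.*
2. *If $\mathcal A$ is primitive, then $(n!)^c\le\operatorname{xc}(\operatorname{conv}(\mathcal A))\le n!$.*

*Both upper bounds are given by linear programs.*

*Proof.* In an imprimitive scheme, one class is a disjoint union of cliques of some size $a$. Form a digraph on the subsets of $\{1,\dots,n\}$, with an arc from $S$ to $S\cup K$ whenever $K$ is an $a$-set disjoint from $S$. It is acyclic and has at most $3^n$ arcs. The unit flows from the empty set to the full set form a polytope with one inequality per arc, whose vertices are the paths. Mapping each arc to the adjacency matrix of the clique on $K$ projects this polytope onto the convex hull of the copies of the class.

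Now let $\mathcal A$ be primitive. The upper bound comes from listing the vertices. For the lower bound, let $H$ be a class of degree at most $(n-1)/2$, with smallest eigenvalue $-m$. Take $m_0$ from Theorem 6 with $R=1$. If $m\ge m_0$, that theorem gives the result.

If $m<m_0$ and $n$ is large, then $m$ is an integer and $m\ge2$. Neumaier [16] proved that, for each such integer, all but finitely many primitive strongly regular graphs with smallest eigenvalue $-m$ are block graphs of Steiner systems or transversal designs with blocks of size $m$. Theorem 7, applied to the finitely many values of $m$, now gives the result for large $n$.

Finitely many schemes remain. Each has $\operatorname{xc}(\operatorname{conv}(\mathcal A))\ge2$, so decreasing $c$ covers them too. $\square$

Unlike Theorems 5 and 6, this theorem does not extend to $R$-relaxations for every fixed $R$. To see this, let $H$ be the block graph of a transversal design with groups of size $w\ge2m$. Its adjacency matrix $A$ is a sum of $m$ copies of the adjacency matrix $C$ of $w$ disjoint $w$-cliques. Let $P_C$ be the convex hull of all copies of $C$. Then $mP_C$ contains $P(H)$, has the same barycentre, and has a description of size at most $3^n$.

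Take $C$ to be one of the summands. Averaging $A$ over the automorphisms of $C$ gives $(1-p)C+p(J-I)$, where $p=(m-1)/w\le1/2$. Hence, after moving both barycentres to the origin, $(1-p)P_C$ lies in $P(H)$. So $mP_C$ is a $2m$-relaxation of $P(H)$.

## 1.7 Conclusion

Among the schemes with two classes, those used in [12] for bisection and $p$-section are the only infinite families whose relaxation can be made exact at simply exponential size. For all other two-class schemes, and for the Lee scheme, exactness requires a fixed positive power of $n!$.

The exponent $c$ given by our proofs is very small, and we have not determined its true value. We also have not proved the bound for every primitive scheme with more than two classes. It holds for those covered by Theorem 4 and, by projection, for those in which some union of classes is a primitive strongly regular graph. To reach the others by our method, one would need a substitute for Neumaier's classification.
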